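# Stability of Local Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Local ordinal embedding (LOE) reconstructs $n$ points in $\mathbb R^p$ from their unweighted, directed $k$-nearest neighbor graph. The consistency theorem of Terada and von Luxburg concerns a global optimum computed from an error-free graph. We prove an error bound for every configuration, in any dimension $p\ge2$. If the LOE objective with margin $\delta$ is at most $n\delta^2t^2$, then, after a similarity transform, all but an arbitrarily small fixed fraction of the points have error $O((1+t)\,n^{1/p}/k^{1+1/p})$. The same holds if the configuration gets $t$ neighbors per point wrong on average, wherever the mistakes are placed. For every $t\ge1$ the bound is sharp up to a constant factor, with no logarithmic gap, until it reaches the size of the domain. As a consequence we determine the minimax error of embedding an adversarially corrupted nearest neighbor graph.

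## 1. Introduction

Let $X_1,\dots,X_n$ be an unobserved sample from a density on $\mathbb R^p$. We are given its $k$-nearest neighbor graph $G$, that is, the index set $\mathrm{kNN}(i)$ of the $k$ points closest to each $X_i$. Terada & von Luxburg (2014) proposed to recover the sample by minimizing

$$\mathrm{Err}(Y)=\sum_{i}\ \sum_{j\in \mathrm{kNN}(i)}\ \sum_{l\notin \mathrm{kNN}(i)\cup\{i\}}\max\big[0,\ |y_i-y_j|+\delta-|y_i-y_l|\big]^2$$

over configurations $Y=(y_1,\dots,y_n)$ in $\mathbb R^p$. Their main theorem states that a global minimizer converges to the sample, up to similarity, if $k/n\to0$ and $k^{p+2}/(n^2\log^pn)\to\infty$.

A global minimizer reproduces every edge of $G$. An iterative algorithm need not find one, and if the graph contains errors there may be no configuration that reproduces it. We therefore ask how much of the geometry is determined when the constraints hold only approximately. Throughout,

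$$r=(k/n)^{1/p}$$

denotes the order of the neighborhood radius.

**Stability.** Our main result is that, with high probability, all configurations simultaneously satisfy

$$\text{error of }Y\ \le\ C\,\frac{1+\sqrt{\mathrm{Err}(Y)/(n\delta^2)}}{kr}.$$

The value of the objective thus certifies the output of any algorithm. We assume nothing about $Y$. In particular, its scale may vary from place to place, and its mistakes may be concentrated along a cut.

**Sharpness.** For $t\ge1$, the worst error among configurations with $\mathrm{Err}(Y)\le n\delta^2t^2$ has exact order $\min\{1,t/(kr)\}$. When $kr\to\infty$, losing a fraction $o(r)$ of the edges is harmless, while losing a fraction of order $r$ can distort the sample by a constant amount.

**Corrupted graphs.** If an adversary changes $tn$ edges, with $t\ge1$, the minimax error also has order $\min\{1,t/(kr)\}$. Independent noise of fixed strength costs at most a logarithmic factor over the noiseless bound.

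## 2. Related work

**Ordinal embedding.** Kleindessner & von Luxburg (2014) proved consistency when all distance comparisons are known. Rates were obtained by Arias-Castro (2017) and, on the line, by Ellenberg & Jain (2019). Jain et al. (2016) treat noisy comparisons drawn uniformly from all triplets. For local information, Arias-Castro (2017) proves consistency when $k\gg\sqrt{n\log n}$, given all comparisons inside the neighborhoods in addition to the graph. He also notes that the argument of Terada & von Luxburg (2014) rests on an apparently incomplete proof in von Luxburg & Alamgir (2013). We use neither argument.

**Neighborhood graphs.** Hashimoto et al. (2015) recover density and distances by a random walk when $k\gg n^{2/(p+2)}(\log n)^{p/(p+2)}$, under an equicontinuity hypothesis. Arias-Castro et al. (2021) analyze graph distances. Dani et al. (2022) reconstruct uniform points from a graph with one fixed radius, also after random edge deletions. These results concern particular estimators. They do not bound the error of an arbitrary approximate realization of a kNN graph.

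**Techniques.** Cucuringu & Woodworth (2015) embed kNN graphs by aligning local patches. Our proof has the same architecture, which also underlies the rigidity estimates of John (1961) and Friesecke et al. (2002). Within a patch we use the theorem of Beckman & Quarles (1953), followed by a blow-up iteration of the kind familiar from regularity theory. We bound cut norms by symmetrization and contraction, following Rudelson & Vershynin (2007). To avoid logarithmic losses we combine this with a local resampling of the data and a quantile estimate in the spirit of Bahadur (1966).

## 3. Approximate local ordinal embedding

### 3.1. The setting

Let $p\ge2$, and let $\mathcal X\subset\mathbb R^p$ be compact and convex with nonempty interior. Let $f$ be a probability density on $\mathcal X$ that is Lipschitz and bounded away from zero there. The sample $X=(X_1,\dots,X_n)$ is i.i.d. from $f$. No smoothness of $\partial\mathcal X$ is needed. Constants $c,C>0$ may change from line to line. They depend on $p$, $\mathcal X$, and the lower bound and Lipschitz constant of $f$, unless stated otherwise.

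For $0\le\alpha<1$ define

$$\Delta_\alpha(X,Y)=\inf\big\{\theta:\ \text{some similarity $S$ has } |Sy_i-X_i|\le\theta\text{ for at least }(1-\alpha)n\text{ indices}\big\}.$$

Always $\Delta_\alpha\le\operatorname{diam}\mathcal X$. Some exceptional points must be allowed, since a single point can be misplaced at the cost of $O(k)$ edges.

The criterion $\Delta_{sim}$ of Terada & von Luxburg (2014) is printed as a sum of squared errors without a factor $1/n$. Their argument aims at a small error per point, and we read their theorem in that sense. Note that $\Delta_{sim}/n\le\Delta_0^2$.

### 3.2. Counting wrong neighbors

We measure the fit of $Y$ by

$$m_i(Y)=\min_{\sigma\ge0}\big|\mathrm{kNN}(i)\,\triangle\,\{j\ne i:|y_j-y_i|<\sigma\}\big|,\qquad m(Y)=\frac1n\sum_i m_i(Y).$$

**Proposition 1** (The objective controls the fit). *If $\mathrm{Err}(Y)\le n\delta^2t^2$, then $m(Y)\le2t$. If, moreover, $Y$ has no tied distances and kNN graph $G(Y)$, then $n\,m(Y)\le|G\triangle G(Y)|\le2tn$.*

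*Proof.* Let $V_i$ count the pairs of a neighbor $j$ and a non-neighbor $l$ of $i$ with $|y_i-y_j|\ge|y_i-y_l|$. Then $\delta^2\sum_iV_i\le\mathrm{Err}(Y)$, so $\sum_i\sqrt{V_i}\le tn$.

Put $v=\sqrt{V_i}$. If $k\le v$, the radius $\sigma=0$ gives $m_i\le v$. Otherwise consider the closed ball around $y_i$ through the $(\lfloor v\rfloor+1)$-th farthest neighbor. It misses at most $v$ neighbors and contains at most $V_i/(\lfloor v\rfloor+1)\le v$ non-neighbors. A slightly larger open ball gives $m_i\le2v$.

Finally, if $G(Y)$ loses $s$ neighbors of $i$, it gains $s$ others, and $s^2\le V_i$. Also $m_i\le2s$. □

## 4. Local ordinal embedding: stability

**Theorem 2** (Stability of LOE). *For every $\alpha\in(0,1/4]$ there are $C,r_0>0$ such that, if $r\le r_0$, the following hold with probability at least $1-\alpha$.*

*(a) Every configuration $Y$ in $\mathbb R^p$ satisfies*

$$\Delta_\alpha(X,Y)\ \le\ C\,\frac{1+m(Y)}{kr}\ \le\ 2C\,\frac{1+\sqrt{\mathrm{Err}(Y)/(n\delta^2)}}{kr}.$$

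*(b) Every global minimizer $Y$ of $\mathrm{Err}$ satisfies $\Delta_0(X,Y)\le C\big(1/(kr)+r\big)$.*

**Theorem 3** (Sharpness). *For every $\alpha\in(0,1/4]$ there are $c,r_0>0$ with the following property. Let $r\le r_0$, $k\ge\log^2n$ and $t\ge1$. With probability at least $1-\alpha$ there is a configuration $Y$ with*

$$\mathrm{Err}(Y)\le n\delta^2t^2,\qquad |G\triangle G(Y)|\le tn,\qquad \Delta_\alpha(X,Y)\ge c\min\{1,t/(kr)\}.$$

**Choice of $k$ and of the tolerance.** Suppose that $k/n\to0$ and $k\ge\log^2n$. For $t\ge1$, the configurations with $\mathrm{Err}\le n\delta^2t^2$ are uniformly consistent if and only if $t=o(k^{1+1/p}/n^{1/p})$. Part (b) gives the conclusion of Terada & von Luxburg (2014) whenever $k^{p+1}/n\to\infty$.

Those authors also score embeddings by a graph adjusted Rand index. For kNN graphs, $1-\mathrm{GARI}$ is $(n-1)/(n-1-k)$ times the fraction of lost edges. Hence

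$$\Delta_\alpha(X,Y)\le C\Big(\frac1{kr}+\frac{1-\mathrm{GARI}}{r}\Big),$$

and Theorem 3 shows that the factor $1/r$ cannot be improved.

### 4.1. Patches

We work in windows rescaled so that the neighborhood radius is close to one. Write $B_R$ for the open ball of radius $R$ around $0$, and put $W=B_5$. Let $\mathbb S$ be the unit sphere and $de$ its surface measure.

A *patch* consists of a number $N\ge1$ and finitely many tuples $(x_i,\rho_i,y_i,\sigma_i)$, with $x_i,y_i\in\mathbb R^p$ and $\rho_i,\sigma_i\ge0$. An ordered pair $(i,j)$, $i\ne j$, is *wrong* if exactly one of

$$|x_j-x_i|\le\rho_i,\qquad |y_j-y_i|<\sigma_i$$

holds. Let $wN^2$ be the number of wrong pairs. Similarities act on the $y_i$ and rescale the $\sigma_i$, which does not change the wrong pairs. Put

$$E_i=|y_i-x_i|+|\sigma_i-\rho_i|,\qquad \beta(h)=N^{-1}\#\{i:\ x_i\in W,\ E_i>h\}.$$

The patch is *$L$-regular* if $N\ge L$, all $x_i\in B_L$, all $|\rho_i-1|\le1/L$, and every ball $B\subset B_L$ satisfies

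$$\big|N^{-1}\#\{i:x_i\in B\}-\operatorname{vol}B\big|\le1/L.$$

Fine information is carried by pairs near the boundary of a neighborhood. Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and integral one. For $x_i,x_j\in W$ define

$$A^{\pm,h}_{ij}=\frac1h\,\psi\Big(\pm\frac{|x_i-x_j|-\rho_i}{h}\Big),\qquad \|A\|_\square=N^{-2}\sup_{|a_i|,|b_j|\le1}\Big|\sum_{i,j}a_ib_jA_{ij}\Big|.$$

Let $\gamma=1/(400p)$, and let $C_0$ be the constant supplied by Proposition 5 below. The patch is *mixing at scale $h$* if, for both signs,

$$\|A^{\pm,h}-A^{\pm,2h}\|_\square\le C_0\max\{h,1/(Nh)\}^{\gamma}.\tag{1}$$

Let $h_*$ be the smallest $h\in\{2,1,\frac12,\dots\}$ with $h\ge1/N$ such that (1) holds at all dyadic scales in $[h,1]$. The *defect* of the patch is $H=h_*+w$.

The proof of Theorem 2 needs two facts, which are proved in Sections 5 and 6. The first is deterministic.

**Proposition 4** (Rigidity of patches). *For every sufficiently small $\tau>0$ there are $L\ge20$ and $C_1$ such that every $L$-regular patch with $H\le1/C_1$ satisfies $\beta(C_1H)\le\tau$ after a suitable similarity.*

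For the second, let $N=k/\operatorname{vol}B_1$. For $z\in\mathcal X$ define $\lambda_z\asymp r$ by $nf(z)\lambda_z^p=N$. The *patch at $z$* consists of the points $x_i=(X_i-z)/\lambda_z$ in $B_L$. Its radii $\rho_i$ are the $k$-th neighbor distances in the whole sample, divided by $\lambda_z$. Its $y_i$ come from $Y$, and $\sigma_i$ is a radius attaining $m_i(Y)$. Condition (1) depends neither on $Y$ nor on $L$.

**Proposition 5** (Mixing of the sample). *There are $C_0,r_0>0$ and constants $C_q$ such that the following holds. Suppose that $r\le r_0$, $kr\ge1$ and $B(z,20\lambda_z)\subset\mathcal X$. For $h\in[1/N,1]$ and every $q\ge1$, the patch at $z$ violates (1) with probability at most $C_q(Nh)^{-q}$.*

### 4.2. Proof of Theorem 2

Both bounds are trivial if their right sides exceed $\operatorname{diam}\mathcal X$. We may therefore assume that $kr\ge1$. Then $n\le k^{p+1}$ and $k\ge1/r_0$. Fix a small $\tau$, to be chosen in terms of $\alpha$, and take $L,C_1$ from Proposition 4. Constants may now depend on $\tau$ and $\alpha$, and $r_0$ is chosen last.

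*Step 1: the average defect.* Let $\lambda_-$ and $\lambda_+$ be the extreme values of $\lambda_z$. Let $\mathcal X'$ be the convex set of points of $\mathcal X$ at distance at least $2L\lambda_+$ from the boundary.

With probability tending to one as $r_0\to0$, every ball of radius at most $L\lambda_+$ contains its expected number of sample points up to an error $k^{2/3}$. This follows from Bernstein's inequality, after sandwiching the balls between members of a net of size polynomial in $k$. On this event all patches at $z\in\mathcal X'$ are $L$-regular, because $f$ varies by $O(r)$ on each of them. With probability tending to one, at most $\alpha n/2$ points lie within $3L\lambda_+$ of the boundary.

Summing Proposition 5 over dyadic scales gives $\mathbb E(Nh_*(z))^{2p}\le C$. By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha/2$,

$$\|h_*\|_{L^{2p}(\mathcal X')}\le C/k.\tag{2}$$

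We work on the intersection of these events, none of which involves $Y$. Since $w(z)\le N^{-2}\sum_{|X_i-z|\le L\lambda_+}m_i$ and $nr^p=k$,

$$\int_{\mathcal X'}H(z)\,dz\le C\,\frac{1+m(Y)}k.\tag{3}$$

*Step 2: comparing patches.* If $H(z)$ is below a small constant, Proposition 4 provides a similarity $S_z$ such that

$$|S_zy_i-X_i|\le CrH(z)\tag{4}$$

for all but $\tau N$ points of $B(z,5\lambda_z)$. For these points the rescaled radius $\sigma_i$ is at most $Cr$.

Let $z,z'$ be two such centers with $|z-z'|\le\lambda_-$. In $B(z,\lambda_-)$ take a regular simplex of side comparable to $r$, and small balls of radius comparable to $r$ around its vertices. If $\tau$ is small, each ball contains more than $2\tau N$ sample points, hence one that satisfies (4) for both centers. Thus $S_zS_{z'}^{-1}$ moves the vertices of a nearly regular simplex of size $r$ by at most $Cr(H(z)+H(z'))$. As $\mathcal X$ is bounded,

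$$\|S_zS_{z'}^{-1}-I\|\le C\big(H(z)+H(z')\big),$$

where affine maps are regarded as $(p+1)\times(p+1)$ matrices.

Now let $z,z'\in\mathcal X'$ be arbitrary. Put $M=\lceil\operatorname{diam}\mathcal X/\lambda_-\rceil\asymp1/r$ and

$$\Gamma(z,z')=\sum_{l=0}^MH\Big(z'+\frac lM(z-z')\Big).$$

Multiplying along the segment shows that, whenever $\Gamma(z,z')$ is below a small constant,

$$\|S_zS_{z'}^{-1}-I\|\le C\,\Gamma(z,z').\tag{5}$$

*Step 3: proof of (a).* Put $\varepsilon=(1+m(Y))/(kr)$, which we may assume to be small. In each summand of $\Gamma$, one of $z,z'$ has coefficient at least $1/2$. A change of variables and (3) give $\iint\Gamma\le C\varepsilon$.

Fix $z$ with $\int\Gamma(z,z')\,dz'\le C\varepsilon$. Then $\Gamma(z,z')\le C\varepsilon/\tau$ outside a set of $z'$ of volume at most $\tau$. Call $i$ exceptional if $|S_zy_i-X_i|>C'\varepsilon$, with $C'$ large. By (4) and (5), the ball $B(z',\lambda_-)$ contains at most $\tau N$ exceptional points when $z'$ is outside that set. It always contains $O(N)$ points.

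Integrate these counts over $z'\in\mathcal X'$. Each point farther than $3L\lambda_+$ from the boundary is counted on a set of volume $\lambda_-^p\operatorname{vol}B_1$. So at most $C_*\tau n$ of these points are exceptional, where $C_*$ does not depend on $\tau$. Choosing $\tau\le\alpha/(2C_*)$ proves (a).

*Step 4: proof of (b).* A large multiple of $X$ has objective zero almost surely. Hence a global minimizer has $m(Y)=0$, and $H=h_*$. We may assume that $1/(kr)$ is small.

Let $Z=\{z'\in\mathcal X':H(z')\le\|H\|_{2p}/r\}$. Its complement in $\mathcal X'$ has volume at most $r^{2p}$, so every point of $\mathcal X$ is within $Cr$ of $Z$. For $z'\in Z$, Hölder's inequality and (2) give

$$\int_{\mathcal X'}\Gamma(z,z')\,dz\le CH(z')+C\sum_{l=1}^M(M/l)^{1/2}\|H\|_{2p}\le\frac C{kr}.$$

Any $z',z''\in Z$ can therefore be compared through a common $z$, and (5) yields $\|S_{z''}S_{z'}^{-1}-I\|\le C/(kr)$. It remains to show that $|S_{z'}y_i-X_i|\le Cr$ whenever $z'\in Z$ is within $Cr$ of $X_i$.

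Choose $j$ satisfying (4) at $z'$. By convexity and the ball counts of Step 1, $G$ contains a directed path of bounded length from $j$ to $i$. Let $s_l$ be the $k$-th neighbor distance of point $l$ in $S_{z'}Y$. Then $s_j\le Cr$. An edge $l\to l'$ has length at most $s_l$ in this configuration. Moreover $s_{l'}\le2s_l$, because the closed ball of radius $2s_l$ around point $l'$ contains point $l$ and all its neighbors. Summing along the path finishes the proof. □

### 4.3. Proof of Theorem 3

We bend the sample by an inversion with a distant center. Assume $0\in\mathcal X$. Put $\varepsilon=c_0\min\{1,t/(kr)\}$ and $\eta=\varepsilon r^2$, with $c_0$ small. Choose $z$ with $|z|=1/\varepsilon$, and let

$$J(x)=z+v(x)^2(x-z),\qquad v(x)=\frac{\sqrt{|z|^2-1}}{|x-z|},\qquad y_i=\frac\delta\eta J(X_i).$$

Then $|J(x)-J(x')|=v(x)v(x')|x-x'|$. On $\mathcal X$ we have $v\in[1/2,2]$ and $v(x')/v(x)=1+O(\varepsilon|x-x'|)$.

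*The objective is small.* Let $R_i$ be the $k$-th neighbor distance of $X_i$. By Chernoff's bound, all $R_i\in[cr,Cr]$ with probability tending to one. Fix $i$ and write $s_j=|X_j-X_i|$. We have

$$|J(X_j)-J(X_i)|/v(X_i)^2=s_j+O(\varepsilon s_j^2).$$

The function $s-C\varepsilon s^2$ has derivative at least $1/2$ on $[0,\operatorname{diam}\mathcal X]$. Hence, for $s_j\le R_i<s_l$,

$$\frac{|J(X_l)-J(X_i)|-|J(X_j)-J(X_i)|}{v(X_i)^2}\ge\frac{s_l-s_j}2-C\eta.$$

So the term $(i,j,l)$ of $\mathrm{Err}(Y)$ is at most $C\delta^2$, and it vanishes unless both $s_j$ and $s_l$ are within $C\eta$ of $R_i$.

Condition on $X_i$ and $R_i\in[cr,Cr]$. Apart from the $k$-th neighbor, the numbers of such $j$ and $l$ are independent binomial variables with means at most $Ck\eta/r\le Cc_0t$. The expected contribution of $i$ is thus at most $Cc_0\delta^2t^2$. For small $c_0$, Markov's inequality gives $\mathrm{Err}(Y)\le n\delta^2t^2/4$ with probability at least $1-\alpha/2$. Proposition 1 then gives $|G\triangle G(Y)|\le tn$.

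*The distortion is large.* The variable $|X_1-z|$ has a density bounded uniformly in $\varepsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality there is a constant $s_0>0$ such that, with probability tending to one, every interval of length $2s_0$ contains fewer than $n/4$ of the values $|X_i-z|$. We claim that on this event every configuration $\hat Y$ satisfies

$$\max\{\Delta_\alpha(X,\hat Y),\ \Delta_\alpha(J(X),\hat Y)\}\ge c\varepsilon.\tag{6}$$

Suppose that both errors are below $\theta\le s_0/20$. At least $n/2$ indices are accurate in both alignments. Among them are three, say $1,2,3$, whose values $|X_i-z|$ differ pairwise by at least $s_0$. The quantity $\Lambda(Y)=\log(|y_1-y_2|/|y_1-y_3|)$ is invariant under similarities, so $\Lambda(\hat Y)$ is within $C\theta$ of both $\Lambda(X)$ and $\Lambda(J(X))$. But

$$|\Lambda(J(X))-\Lambda(X)|=\Big|\log\frac{|X_3-z|}{|X_2-z|}\Big|\ge c\varepsilon.$$

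This proves (6). Taking $\hat Y=Y$ proves the theorem. □

## 5. Rigidity of patches

Proposition 4 follows from a qualitative statement and a step that halves the error.

**Lemma 6** (Coarse rigidity). *Along any sequence of $L$-regular patches with $L\to\infty$ and $w\to0$, there are a subsequence and similarities after which $\beta(h)\to0$ for every fixed $h>0$.*

**Lemma 7** (Halving). *For every sufficiently small $\tau>0$ there is $L_1$ with the following property. Suppose that a patch is $L$-regular with $L\ge L_1$, that $h$ is dyadic with $L_1H\le h\le1/L_1$, and that $\beta(h)\le\tau$. Then $\beta(h/2)\le\tau$ after a similarity.*

*Proof of Proposition 4.* Fix a dyadic $h_1\le1/L_1$. By Lemma 6, if $L$ is large and $H$ is small, some similarity achieves $\beta(h_1)\le\tau$. Apply Lemma 7 repeatedly until the scale falls below $L_1H$. □

In both lemmas we use that $N^{-1}\sum_i\delta_{x_i}$ converges vaguely to Lebesgue measure as $L\to\infty$.

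### 5.1. Proof of Lemma 6

*Step 1: compactness.* Call an index reliable if it occurs in at most $\sqrt wN$ wrong pairs. All but $o(N)$ indices are reliable.

Let $i,i'$ be reliable indices in a fixed bounded region with $|x_i-x_{i'}|\le0.1$, and fix $e\in\mathbb S$. Late in the sequence we can choose a reliable $j$, and then $l,l'$, located within $0.01$ of

$$x_{i'}+0.7e,\qquad x_{i'}-0.7e,\qquad x_{i'}+1.4e$$

respectively, such that none of $(i',j)$, $(j,i)$, $(i',l)$, $(j,l)$, $(j,l')$, $(i,l')$ is wrong. Indeed, each choice has order $N$ candidates, of which $o(N)$ are excluded. It follows that

$$\sigma_j\le|y_j-y_l|<2\sigma_{i'},\qquad \sigma_i\le|y_i-y_{l'}|<2\sigma_j<4\sigma_{i'},\qquad |y_i-y_{i'}|<3\sigma_{i'}.$$

Normalize so that one reliable index near the origin has $y=0$ and $\sigma=1$. By chaining, $|y_i|$, $\sigma_i$ and $1/\sigma_i$ are bounded over the reliable indices in each bounded region.

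Let $\mathcal M$ be the support of a subsequential vague limit of $N^{-1}\sum_{i\text{ reliable}}\delta_{(x_i,y_i,\sigma_i)}$. It is closed, it is bounded over bounded sets of $x$, and $\sigma>0$ on it. Its fiber over every $x\in\mathbb R^p$ is nonempty. Any two of its points satisfy

$$\begin{aligned}|x-x'|<1&\ \Rightarrow\ |y-y'|\le\min(\sigma,\sigma'),\\ |x-x'|>1&\ \Rightarrow\ |y-y'|\ge\max(\sigma,\sigma'),\end{aligned}\tag{7}$$

since otherwise their neighborhoods would produce order $N^2$ wrong pairs.

*Step 2: identifying the limit.* Choose a measurable selection $(\phi(x),\sigma(x))$ from the fibers, for instance the lexicographic minimum. It is approximately continuous at almost every $x$. Let $x$ be such a point and $|x'-x|=1$. Both the inside and the outside of $B(x',1)$ have density $1/2$ at $x$. Approaching $x$ from both sides in (7) gives

$$|\phi(x)-\phi(x')|=\sigma(x)=\sigma(x').\tag{8}$$

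To remove the null set, take an ultrafilter on $\mathbb R^p$ containing all neighborhoods of $0$ and all sets of full measure. Replace $(\phi,\sigma)(x)$ by the limit of $(\phi,\sigma)(x+u)$ along this ultrafilter in $u$. The result is again a selection from $\mathcal M$, and it satisfies (8) for all pairs at distance one. Thus $\sigma$ is constant.

The theorem of Beckman & Quarles (1953) states that a map $\mathbb R^p\to\mathbb R^p$, $p\ge2$, that preserves distance one is an isometry. After a further similarity we may therefore assume $\phi(x)=x$ and $\sigma=1$. For any $(x,y,s)\in\mathcal M$, comparison with this selection in (7) shows that $B(y,s)$ and $B(x,1)$ have the same closure. Hence $\mathcal M=\{(x,x,1):x\in\mathbb R^p\}$, which proves the lemma. □

### 5.2. The linearized problem

**Lemma 8** (Infinitesimal rigidity). *Let $u:W\to\mathbb R^p$ and $s:W\to\mathbb R$ be integrable. Suppose that $\langle u(x+e)-u(x),e\rangle=s(x)$ for almost all $(x,e)\in W\times\mathbb S$ with $x+e\in W$. Then, almost everywhere, $s$ is constant and $u(x)=sx+\Omega x+b$ with $\Omega$ skew-symmetric.*

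*Proof.* The hypothesis survives mollification, and the asserted solutions form a finite-dimensional space. So it suffices to treat smooth functions on $B_R$ with $4<R<5$. Any two points of this ball can be joined inside it by steps of length exactly one, and also by steps of length exactly two.

Exchanging the endpoints gives $s(x)=s(x+e)$, so $s$ is constant. Subtracting $sx$ from $u$, we may assume $s=0$. Near the hypersurface $|x'-x|=1$ we can then write

$$\langle u(x')-u(x),x'-x\rangle=\tfrac12\varphi(x,x')\big(|x'-x|^2-1\big)$$

with $\varphi$ smooth. At $x'=x+e$, differentiate in direction $e$, in either variable. This gives

$$\varphi=\langle\partial_eu(x),e\rangle=\langle\partial_eu(x'),e\rangle.$$

Differentiating in both variables in a unit direction $a\perp e$ gives

$$\varphi=\langle\partial_au(x),a\rangle+\langle\partial_au(x'),a\rangle.$$

Summing over an orthonormal basis, we find that $T=\operatorname{div}u$ satisfies

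$$T(x)+T(x+e)=(p+1)\langle\partial_eu(x),e\rangle.$$

The right side is even in $e$. Thus $T(x+e)=T(x-e)$, and $T$ is constant. Since the identity holds for an open set of directions $e$, the symmetric part of $\nabla u$ equals $\frac{2T}{p+1}I$. Taking traces gives $(p-1)T=0$. The symmetric part therefore vanishes, and $u(x)=\Omega x+b$. □

### 5.3. Proof of Lemma 7

If the lemma fails for $\tau$, there is a sequence of counterexamples with $L\to\infty$, $h\to0$, $H/h\to0$ and $\beta(h)\le\tau$. We pass to subsequences freely.

*Step 1: a limit formula.* Let $a_i,b_j\in[0,1]$ be weights on the points of $W$ such that $N^{-1}\sum a_i\delta_{x_i}\to a(x)\,dx$ and $N^{-1}\sum b_j\delta_{x_j}\to b(x)\,dx$ weakly. For every fixed integer $l$ and both signs,

$$N^{-2}\sum_{i,j}a_ib_jA_{ij}^{\pm,2^lh}\ \longrightarrow\ Q(a,b):=\int\!\!\int_{\mathbb S}a(x)\,b(x+e)\,de\,dx.\tag{9}$$

To see this, fix a dyadic $h_1$. Since $h/h_*\to\infty$, summing (1) gives $\|A^{\pm,2^lh}-A^{\pm,h_1}\|_\square\le Ch_1^\gamma+o(1)$. At scale $h_1$ the sum converges to

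$$\iint a(x)b(x+v)\,h_1^{-1}\psi\big(\pm(|v|-1)/h_1\big)\,dx\,dv.$$

This tends to $Q(a,b)$ as $h_1\to0$, because $v\mapsto\int a(x)b(x+v)\,dx$ is continuous. Note also that the wrong pairs contribute only $O(w/h)=o(1)$ to the left side of (9).

We will use the theorem of Strichartz (1970) and Littman (1973) that convolution with surface measure on $\mathbb S$ is bounded from $L^{(p+1)/p}$ to $L^{p+1}$. For $0\le a,b\le1$ it gives

$$Q(a,b)\le C\Big(\int a\Big)^{p/(p+1)}\Big(\int b\Big)^{p/(p+1)}.\tag{10}$$

*Step 2: accurate points locate a center.* For $x\in\overline W$ choose affinely independent points $z_0,\dots,z_p\in W$ at distance one from $x$. There is $M$ such that $|\nabla g|\le M\max_\nu|g(z_\nu)|$ for all affine functions $g$. Choose a small $\theta\le1/(4M)$ such that $V_\nu=B(z_\nu,\theta)\subset W$, and put $U=B(x,\theta/2)$. A unit sphere centered in $U$ meets every $V_\nu$ in area at least $c$. Fix a finite cover of $\overline W$ by such sets $U$.

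Let $x_i\in U$, and let $h'$ be a fixed dyadic multiple of $h$. Call $j$ a *witness* for $(i,\nu,\pm)$ if

$$x_j\in V_\nu,\qquad A_{ij}^{\pm,h'}>0,\qquad E_j\le h',\qquad (i,j)\text{ is not wrong}.$$

We claim that if witnesses exist for all $\nu$ and both signs, then $E_i\le C_2h'$. Here $C_2\ge2$ is a power of two that depends only on $p$. Consider the affine function

$$g(v)=|v-y_i|^2-\sigma_i^2-|v-x_i|^2+\rho_i^2.$$

A witness with sign $-$ has $g(y_j)\le Ch'$, and one with sign $+$ has $g(y_j)\ge-Ch'$. In both cases $y_j$ is within $2\theta$ of $z_\nu$, late in the sequence. Hence $|g(z_\nu)|\le Ch'+2\theta|\nabla g|$ for all $\nu$, and so $|\nabla g|+|g(x_i)|\le Ch'$. Since $\nabla g=2(x_i-y_i)$ and $g(x_i)=|x_i-y_i|^2-\sigma_i^2+\rho_i^2$, the claim follows.

*Step 3: tightness.* Let $\beta_l=\lim\beta(C_2^lh)$ for $l\ge0$, and take $h'=C_2^lh$. Every index in $W$ with $E_i>C_2h'$ lacks a witness for one of the finitely many choices of $(U,\nu,\pm)$. Fix one choice. Let $a_i$ indicate the indices in $U$ that lack this witness, and let $b_j$ indicate $E_j>h'$. By (9) and (10),

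$$c\int a\le Q(a,1_{V_\nu})\le Q(a,b)\le C\Big(\int a\Big)^{p/(p+1)}\beta_l^{p/(p+1)}.$$

Thus $\int a\le C\beta_l^p$. Summing over the choices and using $\beta_l\le\tau\le1$ gives $\beta_{l+1}\le C_3\beta_l^2$, where $C_3$ depends only on $p$. If $\tau\le1/(2C_3)$, then $C_3\beta_l\le2^{-2^l}$.

Put $u_i=(y_i-x_i)/h$ and $s_i=(\sigma_i-\rho_i)/h$. We have shown that the measures $N^{-1}\sum_{x_i\in W}\delta_{(x_i,u_i,s_i)}$ are tight. A subsequential limit has the form $dx\,\pi_x(du,ds)$, with probability measures $\pi_x$, and it has a finite first moment.

*Step 4: the limit is an infinitesimal similarity.* We claim that

$$\langle u'-u,e\rangle=s\tag{11}$$

almost everywhere with respect to $dx\,de\,\pi_x(du,ds)\,\pi_{x+e}(du',ds')$ on $\{x,x+e\in W\}$.

Take continuous, compactly supported functions $a(x,u,s)$ and $b(x',u',s')$ with values in $[0,1]$. Suppose that $\langle u'-u,x'-x\rangle-s>2^{1-l}$ on the product of their supports. If the pair $(i,j)$ has positive weight and $A_{ij}^{-,2^{-l}h}>0$, then $|x_j-x_i|<\rho_i$, whereas

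$$|y_j-y_i|-\sigma_i=|x_j-x_i|-\rho_i+h\big(\langle u_j-u_i,x_j-x_i\rangle-s_i\big)+o(h)>0.$$

All such pairs are wrong, so the limit in (9) is zero. Countably many such pairs of functions cover the set where the left side of (11) exceeds the right side. The reverse inequality is excluded in the same way, using $A^+$.

For almost every $x$, equation (11) shows that $\langle u,e\rangle+s$ is $\pi_x$-almost surely constant for a set of directions $e$ of positive measure. This set contains $p+1$ affinely independent vectors. Hence $\pi_x$ is a point mass at some $(u(x),s(x))$. By Lemma 8, $s$ is constant and $u(x)=sx+\Omega x+b$.

Now apply the similarity $y\mapsto\exp(-hsI-h\Omega)y-hb$. Uniformly over bounded $(u_i,s_i)$, the new errors satisfy

$$E_i/h=|u_i-u(x_i)|+|s_i-s|+o(1).$$

By weak convergence, the new $\beta(h/2)$ tends to zero. This contradicts the choice of the sequence. □

## 6. Mixing of the sample

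We now prove Proposition 5. The difficulty is that the radii $\rho_i$ depend on the sample, and a union bound over their values would cost a logarithm. Instead we resample each point in a small cube. The cube is large compared with $h$, but small enough that the radii are predictable to within $o(h)$.

Work in the coordinates of the patch, and let $\mu$ be the law of $x_i$. On $B_{20}$ the measure $n\mu$ has density $N\tilde f$, where $\tilde f(0)=1$ and $\tilde f$ is $Cr$-Lipschitz. Fix a sign and put

$$D=Nh,\qquad K=\min\{D,1/h\}^{1/(100p)},\qquad \ell=Kh,\qquad \chi(t)=\psi(\pm t)-\tfrac12\psi(\pm t/2).$$

The function $\chi$ is smooth, is supported in $[-2,2]$, and has integral zero. Call an event *negligible* if its probability is at most $C_qD^{-q}$ for every $q$. It suffices to show that, outside a negligible event,

$$\sup_{|b_j|\le1}\ \sum_{i:\,x_i\in W}\Big|\sum_jb_j\,\chi\Big(\frac{|x_i-x_j|-\rho_i}h\Big)\Big|\le CNDK^{-1/4}.\tag{12}$$

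Outside a negligible event, $B_{10}$ contains at most $CN$ points. This gives (12) when $h$ is bounded below. When $D$ is bounded there is nothing to prove. So assume that $K$ is large.

*Step 1: resampling.* Tile $\mathbb R^p$ by cubes of diameter $\ell$. Let $Q_j$ be the cube of $x_j$ and $\mu_j=\mu(\cdot\mid Q_j)$. Draw $x_j'$ from $\mu_j$, independently over $j$. The pairs $(x_j,x_j')$ are i.i.d. and both marginals are $\mu$. Given $X'=(x_j')_j$, the $x_j$ are independent with laws $\mu_j$. We may assume that $X'$ also has at most $CN$ points in $B_{10}$.

Consider an index with $x_i'\in B_6$, which includes all those in (12). Let $\rho_i'$ be its $k$-th neighbor distance in $X'$, and let $B'=B(x_i',\rho_i')$. When $\rho_i'\in[1/2,2]$, define $R_i(x)$ for $x\in Q_i$ by

$$\mu\big(B(x,R_i(x))\big)=\mu(B').$$

The derivatives of $\int_{B(x,R)}\tilde f$ in $R$ and in $x$ are

$$R^{p-1}\int_{\mathbb S}\tilde f(x+Re)\,de\asymp1,\qquad R^{p-1}\int_{\mathbb S}\tilde f(x+Re)\,e\,de=O(r).$$

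Both are Lipschitz. Hence $\nabla R_i$ is $C$-Lipschitz, and $|\nabla R_i|\le1/2$ if $r_0$ is small.

*Step 2: typical centers.* Partition $\mathbb S\times[-4K,4K]$ into boxes of diameter at most $K^{-3}$ and measure at least $cK^{-3p}$. Write $x_j=x_i'+(\rho_i'+ht_j)e_j$ in polar coordinates. Call $i$ *typical* if the following hold.

- (T1) $|n\mu(B')-k|\le k^{2/3}$, and at most $CDK$ indices $j$ satisfy $\big||x_j'-x_i'|-\rho_i'\big|\le10\ell$.
- (T2) $|\rho_i-R_i(x_i)|\le hK^{-3}$.
- (T3) Every box $\mathfrak b$ contains at most $CD|\mathfrak b|$ of the points $(e_j,t_j)$.

We show that, given $(x_i,x_i')$, failure is negligible. The first part of (T1) fails with probability at most $2\exp(-ck^{1/3})$, and it implies $\rho_i'\in[1/2,2]$. Assume that it holds. Condition also on $\rho_i'$, on the $k$-th neighbor in $X'$, and on the set of the $k-1$ closer indices.

The remaining $n-2$ pairs are then independent, conditioned on $x_j'\in B'$ or on $x_j'\notin B'$ respectively. Both $(k-1)/\mu(B')$ and $(n-1-k)/(1-\mu(B'))$ equal $n(1+O(k^{-1/3}))$. Therefore the number of these pairs in a given set $\mathcal A$ is a sum of independent indicators with mean

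$$\big(1+O(k^{-1/3})\big)\,nP(\mathcal A),\tag{13}$$

where $P$ is the unconditional law of a pair. In (T1) the mean has order $DK$. In (T3) it has order $D|\mathfrak b|\ge cD^{1/2}$. Chernoff's bound proves both statements.

For (T2), let $B^\pm=B(x_i,R_i(x_i)\pm hK^{-3})$. Counting indices $j\ne i$,

$$\#\{x_j\in B^\pm\}-k=\#\{x_j\in B^\pm,\ x_j'\notin B'\}-\#\{x_j\notin B^\pm,\ x_j'\in B'\}+O(1).$$

Both events on the right force $x_j'$ to lie within $C\ell$ of $\partial B'$, so each has $nP(\mathcal A)\le CDK$. By (13), the bound $DK\le Ck$ and Bernstein's inequality, each count is within $(DK)^{3/4}$ of $nP(\mathcal A)$ outside a negligible event. Because the two marginals of $P$ agree, the difference of the two values of $nP(\mathcal A)$ is $n\mu(B^\pm)-n\mu(B')$. This has sign $\pm$ and size at least $cDK^{-3}\gg(DK)^{3/4}$. So $B^+$ contains more than $k$ of the other points and $B^-$ contains fewer, which is (T2).

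We can now discard the atypical centers. Row $i$ of (12) is at most $C$ times the number of $j$ with $\big||x_i-x_j|-\rho_i\big|\le2h$. The same conditioning, applied to $X$, bounds the conditional second moment of this number by $CD^2+2n^2\exp(-ck^{1/3})\le CD^2$. Here we used $n\le k^{p+1}$. By the Cauchy–Schwarz and Markov inequalities, outside a negligible event there are at most $N/K^2$ atypical centers, and their rows contribute at most $N$ to (12).

In a typical row, replacing $\rho_i$ by $R_i(x_i)$ changes at most $CDK$ terms, each by at most $CK^{-3}$. The total change is at most $CND/K^2$.

*Step 3: passing to conditional means.* Condition on $X'$. Let $I$ be the set of centers that satisfy (T1), which is determined by $X'$. For a parameter $\vartheta=(b_j,v_j)_j$ with $|b_j|\le1$ and $v_j\in Q_j$, put

$$F_i^\vartheta(x)=\sum_jb_j\,\chi\Big(\frac{|x-v_j|-R_i(x)}h\Big),\qquad Z=\sup_\vartheta\Big|\sum_{i\in I}\Big(|F_i^\vartheta(x_i)|-\int|F_i^\vartheta|\,d\mu_i\Big)\Big|.$$

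The supremum includes the actual positions $v_j=x_j$.

Let $\epsilon_i$ be independent random signs. Symmetrization costs a factor two in $L^q$. The contraction principle removes the inner absolute values at the cost of another factor two (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Thus

$$\|Z\|_q\le4\Big\|\sup_\vartheta\Big|\sum_{i\in I}\epsilon_iF_i^\vartheta(x_i)\Big|\Big\|_q\le4\sum_j\Big\|\sup_{v\in Q_j}\Big|\sum_{i\in I}\epsilon_i\,\chi\Big(\frac{|x_i-v|-R_i(x_i)}h\Big)\Big|\Big\|_q.$$

For given $j$, only those $i\in I$ with $\big||x_j'-x_i'|-\rho_i'\big|\le10\ell$ contribute. Let $d_j$ be their number. At most $CN$ of the $d_j$ are nonzero, and $\sum_jd_j\le CNDK$ by (T1).

For a smooth function $g$ on $Q_j$, the fundamental theorem of calculus in each coordinate gives

$$\sup_{Q_j}|g|\le\sum_{\nu\in\{0,1\}^p}\frac{\ell^{|\nu|}}{\operatorname{vol}Q_j}\int_{Q_j}|\partial^\nu g|.$$

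The derivative $\partial_v^\nu$ of each summand above is at most $Ch^{-|\nu|}$. Khintchine's inequality therefore bounds the $j$-th norm by $C_qK^p\sqrt{d_j}$. Consequently

$$\|Z\|_q\le C_qK^pN\sqrt{DK}\le C_qND^{3/4}/K.$$

So $Z\le ND/K$ outside a negligible event.

By (T1), $|F_i^\vartheta|\le CDK$ for all $i\in I$. The means of the atypical centers in $I$ thus sum to at most $CND/K$. To prove (12), it remains to show that for typical $i$, with $v_j=x_j$ and arbitrary $|b_j|\le1$,

$$\int|F_i^\vartheta|\,d\mu_i\le CDK^{-1/4}.\tag{14}$$

*Step 4: cancellation between directions.* Write $x=x_i'+h\xi$ with $|\xi|\le K$, and let $g=\nabla R_i(x_i')$. Only indices with $|t_j|\le4K$ contribute to $F_i^\vartheta(x)$, and by (T3) there are at most $CDK$ of them. For these indices, Taylor expansion gives

$$\frac{|x-x_j|-R_i(x)}h=t_j-\langle e_j+g,\xi\rangle+O(K^2h),\qquad K^2h\le K^{-2}.$$

Averaging each term over the box of $(e_j,t_j)$ changes it by a further $O(K^{-2})$. By (T3) we obtain

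$$F_i^\vartheta(x)=D\int_{\mathbb S}\Phi_e\big(\langle e+g,\xi\rangle\big)\,de+O(D/K),\qquad \Phi_e(s)=\int b(e,t)\chi(t-s)\,dt,$$

for some function $b$ with $|b|\le C$. Since $\chi$ has a compactly supported antiderivative, both $\Phi_e$ and one of its antiderivatives are bounded by $C$.

Under $\mu_i$, the density of $\xi$ is at most $C\omega(\xi)$, where $\omega(\xi)=K^{-p}\exp(-|\xi|^2/K^2)$. Let $\theta$ be the angle between $e+g$ and $e'+g$. Choose a unit vector $a\perp e'+g$ with $\langle a,e+g\rangle=|e+g|\sin\theta$, and integrate by parts in direction $a$. The factor with index $e'$ is constant in this direction, so the derivative falls only on $\omega$. This gives

$$\Big|\int\Phi_e\big(\langle e+g,\xi\rangle\big)\,\Phi_{e'}\big(\langle e'+g,\xi\rangle\big)\,\omega(\xi)\,d\xi\Big|\le C\min\Big\{1,\frac1{K\sin\theta}\Big\}.$$

The map $e\mapsto(e+g)/|e+g|$ is bi-Lipschitz on $\mathbb S$, because $|g|\le1/2$. As $p\ge2$, the pairs $(e,e')$ with $\sin\theta\le K^{-1/2}$ have measure at most $CK^{-1/2}$. Integrating over $(e,e')$ yields

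$$\int\Big(\int_{\mathbb S}\Phi_e\big(\langle e+g,\xi\rangle\big)\,de\Big)^2\omega(\xi)\,d\xi\le CK^{-1/2}.$$

The Cauchy–Schwarz inequality gives (14), and Proposition 5 follows. □

## 7. Embedding corrupted graphs

Suppose that we observe a directed graph $\tilde G$ in place of $G$. A *ball graph* has an edge $i\to j$, $j\ne i$, exactly when $|y_j-y_i|<\sigma_i$, for some centers $y_i\in\mathbb R^p$ and radii $\sigma_i$. The graph $G$ is a ball graph. We estimate the sample by the centers of a ball graph fitted to $\tilde G$. In this section $\alpha\in(0,1/4]$ is fixed, $r\le r_0$ and $k\ge\log^2n$.

**Corollary 9** (Adversarial errors). *Let $t\ge1$. Suppose that an adversary who sees the sample chooses $\tilde G$ with $|\tilde G\triangle G|\le tn$.*

*(a) With probability at least $1-\alpha$, the centers $\hat Y$ of any ball graph closest to $\tilde G$ in Hamming distance satisfy $\Delta_\alpha(X,\hat Y)\le C\min\{1,t/(kr)\}$.*

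*(b) Let $\mathcal X$ be the unit ball. For every estimator there are an adversary and a $1$-Lipschitz density, within a factor two of uniform, for which $\Delta_\alpha(X,\hat Y)\ge c\min\{1,t/(kr)\}$ with probability at least $3/8$.*

*Proof.* (a) The fitted graph differs from $G$ in at most $2tn$ edges. So $m(\hat Y)\le2t$, and Theorem 2 applies.

(b) Let $X$ be uniform. The inversion $J$ of Section 4.3 maps the unit ball onto itself. The sample $J(X)$ has density $v^{2p}/\operatorname{vol}B_1$, which is admissible if $c_0$ is small.

In the first model the sample is $X$ and the adversary does nothing. In the second the sample is $J(X)$, and the adversary reports the graph of $X$ whenever the budget allows. By Section 4.3, with probability at least $3/4$ the two observations coincide and (6) holds. The estimator therefore has error at least $c\varepsilon$ with probability at least $3/8$ in one of the models. □

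**Corollary 10** (Independent errors). *Suppose that, independently given the sample, each edge of $G$ is reported with probability $a$ and each non-edge with probability $b<a$. With probability at least $1-\alpha-e^{-n}$, the centers $\hat Y$ of any maximum likelihood ball graph satisfy*

$$\Delta_\alpha(X,\hat Y)\le\frac{C\log n}{(\sqrt a-\sqrt b)^2\,kr}.$$

*Proof.* By Warren (1968), $M$ quadratic polynomials in $d\le M$ variables have at most $(CM/d)^d$ strict sign patterns. Apply this to the polynomials $|y_i-y_j|^2-s_i$, removing ties by taking $s_i$ slightly below $\sigma_i^2$. There are thus at most $\exp(Cn\log n)$ ball graphs.

Consider one that differs from $G$ in $s$ edges. Markov's inequality for the square root of the likelihood ratio shows that it is at least as likely as $G$ with probability at most

$$\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^s\le\exp\big(-s(\sqrt a-\sqrt b)^2/2\big).$$

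A union bound gives $m(\hat Y)\le C\log n/(\sqrt a-\sqrt b)^2$ with probability at least $1-e^{-n}$. Apply Theorem 2. □

## 8. Conclusion and Discussion

We have replaced the consistency of an exact optimum by an error bound for all configurations. An average of $t\ge1$ wrong neighbors per point permits a global distortion of order $\min\{1,t/(kr)\}$, and no more. Inside one neighborhood the relative error is $t/k$, and it accumulates over the $1/r$ neighborhoods needed to cross the domain. Inversions show that this accumulation does occur.

Our lower bound covers $t\ge1$, so it makes no claim about configurations with objective exactly zero. The constants come from compactness arguments and are not explicit. Theorem 2 applies to the output of any algorithm, but we do not show that a configuration with small objective, or either estimator of Section 7, can be computed in polynomial time.
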